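# IDENTIFIABILITY OF NONLINEAR MULTI-VIEW CCA WITHOUT HERMITE EXPANSIONS: A SHORT PROOF OF AFFINE RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the theorem of Anonymous (2027) that, under global first-order dominance, every population maximizer of the sum-of-correlations (SUMCOR) objective recovers each Gaussian source up to an affine map. The existing proof imports the multivariate Hermite–Mehler expansion and estimates the linear and nonlinear parts of each cross-covariance separately. Ours needs neither. First, conditioning on a common Gaussian factor decouples the views in one inequality. Second, evaluating a homogeneous polynomial at its maximum on the unit sphere bounds all nonlinear modes of a view at once. Third, Bessel's inequality gives the optimum and its equality case. The same steps prove the rank-constrained and finite-overcomplete recovery theorems, and they allow a strictly weaker global dominance condition.

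## 1 INTRODUCTION

Nonlinear canonical correlation analysis (CCA) trains one encoder per view so that the whitened outputs are as correlated as possible (Hotelling, 1936; Kettenring, 1971). When the views are nonlinear images of Gaussian sources, an optimal encoder can undo the nonlinearity. This happens when linear functions of the sources are better correlated than their nonlinear competitors.

Han et al. (2026a;b) prove guarantees of this kind for pairs of views. Anonymous (2027) treats several views that observe different latent coordinates, so that one encoder must serve several pairs. The main result of that paper, its Theorem 4.1, gives affine recovery of every source under global first-order dominance. The proof starts from the complete Hermite–Mehler spectrum of each pair, although the hypothesis involves only one bound on the nonlinear modes of each view. This raises the question: *Can that bound be obtained directly, without computing the spectrum of any pair?*

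In this work, we show that it can. The nonlinear modes of view $i$ obey an identity $\lambda\,p(\mathbf w)=\sum_j p(\mathbf S_{ij}\mathbf w)$, where $p$ is a homogeneous polynomial of degree at least two and the matrices $\mathbf S_{ij}$ are contractions. Evaluating it where $|p|$ is largest on the unit sphere gives the required bound. We obtain all three Gaussian recovery theorems of Anonymous (2027):

- **Global First-order Dominance.** The main theorem follows at full strength, under a weaker hypothesis. Appendix A contains the entire proof.
- **Known Overlap Ranks.** Applying the argument to one edge proves recovery by Top-$r$ and masked SUMCOR, with no appeal to an earlier pairwise theorem.
- **Finite Overcompleteness.** Lowering the spectral threshold proves the overcomplete guarantee, with no trace-class estimates.

## 2 RELATED WORK

**Identifiability through Hermite expansions.** Canonical expansions of bivariate laws go back to Lancaster (1958). Their Gaussian case, the Hermite–Mehler expansion, underlies the CCA results of Han et al. (2026a;b) and the self-supervised results of Klindt et al. (2026) and Wang & Gao (2026). Klindt et al. also give a Dirichlet-energy argument, which concerns one pair of views in the limit of correlation one. The only earlier proof of the multi-view theorem that we know is that of Anonymous (2027).

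**View-wise trace bounds.** For the overcomplete theorem, Anonymous (2027, Appendix D) bounds SUMCOR by one trace per view and applies the principle of Fan (1949). We borrow this outline and use it for the main theorem. There, both the trace bound and the spectral information rest on the Hermite–Mehler expansion. Our contribution is an elementary derivation of both.

**Common factors and polynomial eigenfunctions.** The factor that we attach to an edge is the latent variable of probabilistic CCA (Bach & Jordan, 2005). Conditioning on it and back gives the operator of a two-component Gibbs sampler (Liu et al., 1994). Reading eigenvalues from leading terms is an established technique for such chains (Diaconis et al., 2008) and for Ornstein–Uhlenbeck operators (Metafune et al., 2002). Anonymous (2027, Appendix E.5) uses it for scalar non-Gaussian couplings. We apply it to the sum of all operators at a view, and we only bound the eigenvalues.

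## 3 PROBLEM SETUP AND PRELIMINARIES

We recall the setting of Anonymous (2027) and keep its numbering of assumptions and theorems.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_*$ for the nuclear norm, and $\langle f,g\rangle=\mathbb E[fg]$ for real functions of one source. The span of a vector-valued function is the span of its coordinates in $L^2$.

### 3.1 Multi-view Model and Learning Objective

View $i\in[N]$ sees a set $\mathcal V_i$ of $m_i\ge1$ coordinates of a latent vector $\mathbf c$, selected by a matrix $\mathbf P_i$. Its source and observation are

$$\mathbf s_i=\mathbf B_i\mathbf P_i\mathbf c+\boldsymbol\epsilon_i,\qquad \mathbf x_i=\mathbf g_i(\mathbf s_i),\tag{1}$$

where $\mathbf B_i\in\mathrm{GL}(m_i)$ and $\mathbf g_i$ is a diffeomorphism onto its image. Put $r_{ij}:=|\mathcal V_i\cap\mathcal V_j|$. The edge set $\mathcal E$ consists of the pairs of distinct views with $r_{ij}>0$, and $\mathcal N_i$ is the set of neighbors of $i$.

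An encoder output $\mathbf z_i\in\mathbb R^{d_{\mathcal Z_i}}$ is any square-integrable function of $\mathbf x_i$ with nonsingular covariance. Since $\mathbf g_i$ is invertible, we may regard it as a function of the source. Its centered, whitened form is $\tilde{\mathbf h}_i:=\operatorname{Cov}(\mathbf z_i)^{-1/2}(\mathbf z_i-\mathbb E\mathbf z_i)$, whose coordinates $h_{i,k}$ are centered and orthonormal. The objective is

$$J^{\mathcal E}_{\mathrm{SUMCOR}}:=\sum_{\{i,j\}\in\mathcal E}\big\|\mathbb E[\tilde{\mathbf h}_i\tilde{\mathbf h}_j^\top]\big\|_*.\tag{2}$$

### 3.2 Gaussian Sources and Canonical Correlations

**Assumption 1** (Isotropic Gaussian model). The vectors $\mathbf c,\boldsymbol\epsilon_1,\dots,\boldsymbol\epsilon_N$ are independent and standard Gaussian.

Let $\mathbf W_i:=\operatorname{Cov}(\mathbf s_i)^{-1/2}$ and $\tilde{\mathbf s}_i:=\mathbf W_i\mathbf s_i$. From now on, functions of source $i$ are written in terms of the standard Gaussian vector $\tilde{\mathbf s}_i$. For neighbors $i,j$, define

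$$\mathbf R_{ij}:=\mathbb E[\tilde{\mathbf s}_i\tilde{\mathbf s}_j^\top]=\mathbf W_i\mathbf B_i\mathbf P_i\mathbf P_j^\top\mathbf B_j^\top\mathbf W_j,\qquad \mathbf S_{ij}:=(\mathbf R_{ij}\mathbf R_{ij}^\top)^{1/2}.$$

The nonzero singular values of $\mathbf R_{ij}$ are $1>t_{ij,1}\ge\dots\ge t_{ij,r_{ij}}>0$. The encoders $\tilde{\mathbf h}_i=\tilde{\mathbf s}_i$ have objective value

$$J_{\mathrm{aff}}:=\sum_{\{i,j\}\in\mathcal E}\sum_{k=1}^{r_{ij}}t_{ij,k}.$$

**Assumption 2** (Pairwise first-order dominance). Each edge satisfies $t_{ij,r_{ij}}>t_{ij,1}^2$.

**Assumption 3** (Full cross-view latent coverage). Each view satisfies $\mathcal V_i\subseteq\bigcup_{j\in\mathcal N_i}\mathcal V_j$.

## 4 THEORY

We state the main theorem first, followed by the two other recovery regimes.

### 4.1 Finite-Dimensional SUMCOR: Recovery under Global Dominance

**Assumption 4** (Global first-order dominance). Each view satisfies $\alpha_i>\beta_i$, where

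$$\mathbf G_i:=\sum_{j\in\mathcal N_i}\mathbf S_{ij},\qquad \alpha_i:=\lambda_{\min}(\mathbf G_i),\qquad \beta_i:=\sum_{j\in\mathcal N_i}t_{ij,1}^2.$$

The constant that arises in our proof is

$$\beta_i^\circ:=\max_{\|\mathbf w\|=1}\sum_{j\in\mathcal N_i}\|\mathbf S_{ij}\mathbf w\|^2=\lambda_{\max}\Big(\sum_{j\in\mathcal N_i}\mathbf R_{ij}\mathbf R_{ij}^\top\Big)\le\beta_i.$$

**Theorem 4.1** (Full affine identifiability). *Suppose that Assumption 1 holds and that $\alpha_i>\beta_i^\circ$ for all $i$, as is the case under Assumption 4. Let $d_{\mathcal Z_i}=m_i$ for all $i$. Then the maximum of $J^{\mathcal E}_{\mathrm{SUMCOR}}$ is $J_{\mathrm{aff}}$, and every maximizer has the form*

$$\tilde{\mathbf h}_i=\mathbf O_i\mathbf W_i\mathbf s_i\quad\text{almost surely},\qquad \mathbf O_i\in O(m_i),\quad i\in[N].\tag{3}$$

*Hence each unwhitened output is an invertible affine function of its source.*

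The original statement also lists Assumption 3, which the proof does not use.

*Proof sketch.* The two sources on an edge are conditionally independent given a Gaussian factor. The edge's score is therefore at most half the total encoder variance that this factor explains. Summing over edges leaves one quadratic form per view. Its linear eigenfunctions have eigenvalues at least $\alpha_i$, and comparing leading terms bounds the nonlinear ones by $\beta_i^\circ$. Bessel's inequality then forces a maximizer to span the linear functions. Appendix A gives the details. □

*Remark 1* (The hypothesis is strictly weaker). Take visibility sets $\{1,2\},\{1,3\},\{2,3\}$ and $\mathbf B_i=b\mathbf I_2$ with $b\neq0$. Put $t=b^2/(1+b^2)$. Each $\mathbf S_{ij}$ is $t$ times the projection onto the shared coordinate, so $\alpha_i=t$, $\beta_i=2t^2$ and $\beta_i^\circ=t^2$. Assumption 4 requires $t<1/2$, whereas Theorem 4.1 covers every $t\in(0,1)$.

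### 4.2 Rank-constrained SUMCOR: Recovery from Single Edges

Two variants of Equation 2 use the ranks $r_{ij}$. **Top-$r$ SUMCOR** keeps only the $r_{ij}$ largest singular values on edge $\{i,j\}$. **Masked SUMCOR** chooses, for each edge, $r_{ij}$ coordinates of $\mathbf z_i$ and $r_{ij}$ coordinates of $\mathbf z_j$. It whitens the two blocks and scores the nuclear norm of their cross-covariance. These masks are optimized together with the encoders.

**Theorem 4.2** (Rank-constrained recovery). *Under Assumptions 1–3, with $d_{\mathcal Z_i}=m_i$ for all $i$, both variants have maximum $J_{\mathrm{aff}}$, and all maximizing encoders satisfy Equation 3.*

*Proof sketch.* On one edge, the preceding argument shows that the best score requires all correlated linear functions. A linear encoder attains the best scores on all edges together, and coverage finishes the proof (Appendix B). □

### 4.3 Finite-Overcomplete SUMCOR: Recovery at a Lower Threshold

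On centered functions, let $\mathcal T_{ij}f:=\mathbb E[f(\tilde{\mathbf s}_j)\mid\tilde{\mathbf s}_i]$ and $\Gamma_i:=\sum_{j\in\mathcal N_i}(\mathcal T_{ij}\mathcal T_{ij}^*)^{1/2}$. Let $\mathsf Q_i^\gamma$ be the spectral projection of $\Gamma_i$ for $[\gamma,\infty)$, and let $D_i(\gamma)$ be its rank.

**Assumption 5** (Joint spectral compatibility). There is a $\gamma$ with $0<\gamma<\min_i\alpha_i$ and

$$\sum_{\{i,j\}\in\mathcal E}\|\mathsf Q_i^\gamma\mathcal T_{ij}\mathsf Q_j^\gamma\|_*=\frac12\sum_i\operatorname{tr}(\mathsf Q_i^\gamma\Gamma_i).\tag{4}$$

**Theorem 4.3** (Finite-overcomplete recovery). *Under Assumptions 1 and 5, each $D_i(\gamma)$ is finite. With $d_{\mathcal Z_i}=D_i(\gamma)$ for all $i$, SUMCOR attains its maximum. For every maximizer there are matrices $\mathbf L_i$ with $\mathbf L_i\tilde{\mathbf h}_i=\mathbf W_i\mathbf s_i$ almost surely.*

*Proof sketch.* The quadratic form in the proof of Theorem 4.1 is that of $\Gamma_i$. Its eigenvalues decay geometrically with the degree, so the same Bessel argument applies at threshold $\gamma$ (Appendix C). □

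## 5 DISCUSSION

The earlier proof of Theorem 4.1 (Anonymous, 2027, Appendix B.3) splits each encoder into two parts, cancels the mixed covariances, proves a different nuclear-norm estimate for each part, and recombines them through deficit matrices. Here the nuclear norm is estimated once, in Equation 6, for the whole encoder. The earlier proof also cites the Hermite–Mehler expansion, which requires the multivariate Hermite basis, its orthogonality and completeness, and Mehler's formula. Here Equation 9 takes its place. Of that theory, only the density of polynomials remains, and we include its proof.

The results concern population optima for Gaussian sources. We have not revisited the drift criterion or the non-Gaussian extensions of Anonymous (2027).

**Future Work.** The condition $\alpha_i>\beta_i^\circ$ is sufficient for recovery, and we do not claim that it is necessary. Equation 6 can be strict for nonlinear encoders, so locating the exact boundary may require keeping some interaction between views.

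## A FINITE-DIMENSIONAL SUMCOR: PROOF OF AFFINE RECOVERY

*Proof of Theorem 4.1.*

**Step 1: A common factor decouples the views.** Fix an edge and take a compact singular value decomposition $\mathbf R_{ij}=\mathbf U\mathbf T\mathbf V^\top$. Then $\mathbf S_{ij}=\mathbf U\mathbf T\mathbf U^\top$ and $\mathbf S_{ji}=\mathbf V\mathbf T\mathbf V^\top$. The edge's score depends only on the law of its two sources. Comparing covariances shows that we may realize this law as

$$\tilde{\mathbf s}_i=\mathbf U\mathbf T^{1/2}\mathbf y+\mathbf n_i,\qquad \tilde{\mathbf s}_j=\mathbf V\mathbf T^{1/2}\mathbf y+\mathbf n_j,\tag{5}$$

where $\mathbf y,\mathbf n_i,\mathbf n_j$ are independent centered Gaussian vectors with covariances $\mathbf I$, $\mathbf I-\mathbf S_{ij}$ and $\mathbf I-\mathbf S_{ji}$.

For square-integrable functions of $\tilde{\mathbf s}_i$, define $\mathsf K_{ij}f:=\mathbb E\big[\mathbb E[f\mid\mathbf y]\mid\tilde{\mathbf s}_i\big]$, and define $\mathsf K_{ji}$ symmetrically. Since $\langle f,\mathsf K_{ij}g\rangle=\mathbb E\big[\mathbb E[f\mid\mathbf y]\,\mathbb E[g\mid\mathbf y]\big]$, these operators are bounded, self-adjoint and positive semidefinite.

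Put $\mathbf u:=\mathbb E[\tilde{\mathbf h}_i\mid\mathbf y]$ and $\mathbf v:=\mathbb E[\tilde{\mathbf h}_j\mid\mathbf y]$. Conditional independence and $\|\mathbf u\mathbf v^\top\|_*=\|\mathbf u\|\|\mathbf v\|\le\frac12(\|\mathbf u\|^2+\|\mathbf v\|^2)$ give, for encoders of any dimension,

$$\big\|\mathbb E[\tilde{\mathbf h}_i\tilde{\mathbf h}_j^\top]\big\|_*=\big\|\mathbb E[\mathbf u\mathbf v^\top]\big\|_*\le\frac12\sum_k\langle h_{i,k},\mathsf K_{ij}h_{i,k}\rangle+\frac12\sum_k\langle h_{j,k},\mathsf K_{ji}h_{j,k}\rangle.\tag{6}$$

Summing over edges, with $\mathsf K_i:=\sum_{j\in\mathcal N_i}\mathsf K_{ij}$,

$$J^{\mathcal E}_{\mathrm{SUMCOR}}\le\frac12\sum_i\sum_k\langle h_{i,k},\mathsf K_ih_{i,k}\rangle.\tag{7}$$

**Step 2: Leading terms bound the nonlinear modes.** By Gaussian regression, $\mathbf y$ equals $\mathbf T^{1/2}\mathbf U^\top\tilde{\mathbf s}_i$ plus an $\mathcal N(\mathbf 0,\mathbf I-\mathbf T)$ vector independent of $\tilde{\mathbf s}_i$. Taking the two conditional expectations in turn therefore gives

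$$(\mathsf K_{ij}f)(\mathbf w)=\mathbb E f(\mathbf S_{ij}\mathbf w+\mathbf n),\qquad \mathbf n\sim\mathcal N(\mathbf 0,\mathbf I-\mathbf S_{ij}^2).\tag{8}$$

Thus $\mathsf K_i$ preserves the finite-dimensional space $\mathcal P_n$ of polynomials of degree at most $n$. Being self-adjoint, it also preserves $\mathcal P_n\cap\mathcal P_{n-1}^\perp$ and is diagonalizable there. Polynomials are dense in Gaussian $L^2$.¹ So the centered functions have an orthonormal basis of polynomial eigenfunctions of $\mathsf K_i$, with finitely many of each degree $n\ge1$.

In degree one, $\mathsf K_i$ sends $\mathbf a^\top\mathbf w$ to $(\mathbf G_i\mathbf a)^\top\mathbf w$. The $m_i$ linear eigenfunctions therefore carry the eigenvalues of $\mathbf G_i$.

Now let $\mathsf K_if=\lambda f$, where $f$ has degree $n\ge2$ and leading homogeneous part $p\neq0$. By Equation 8, the terms of degree $n$ satisfy

$$\lambda\,p(\mathbf w)=\sum_{j\in\mathcal N_i}p(\mathbf S_{ij}\mathbf w).$$

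Choose $\mathbf w$ to maximize $|p|$ on the unit sphere. Homogeneity gives $|p(\mathbf S_{ij}\mathbf w)|\le\|\mathbf S_{ij}\mathbf w\|^n|p(\mathbf w)|$. Dividing by $|p(\mathbf w)|>0$ and using $\|\mathbf S_{ij}\mathbf w\|\le t_{ij,1}<1$, we obtain

$$\lambda\le\sum_{j\in\mathcal N_i}\|\mathbf S_{ij}\mathbf w\|^n\le\beta_i^\circ.\tag{9}$$

**Step 3: Bessel's inequality identifies the maximizers.** This is the usual proof of Fan's principle. Suppose that a bounded operator $\mathsf K$ has an orthonormal eigenbasis $(e_l)_{l\ge1}$ whose eigenvalues satisfy $\lambda_l>b$ for $l\le d$ and $\lambda_l\le b$ for $l>d$. For orthonormal $h_1,\dots,h_d$, put $\omega_l:=\sum_k\langle h_k,e_l\rangle^2$. Parseval's identity gives $\sum_l\omega_l=d$. Bessel's inequality gives $\omega_l\le1$, with equality exactly when $e_l\in\operatorname{span}(h_1,\dots,h_d)$. Replacing $\lambda_l$ by $b$ for $l>d$ yields

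$$\sum_{k}\langle h_k,\mathsf Kh_k\rangle=\sum_l\lambda_l\omega_l\le\sum_{l\le d}\lambda_l-\sum_{l\le d}(\lambda_l-b)(1-\omega_l).\tag{10}$$

The left side is thus at most $\sum_{l\le d}\lambda_l$, and equality forces $\operatorname{span}(h_1,\dots,h_d)=\operatorname{span}(e_1,\dots,e_d)$.

By Step 2 and $\alpha_i>\beta_i^\circ$, this applies to $\mathsf K_i$ on centered functions, with $d=m_i$, $b=\beta_i^\circ$ and $e_1,\dots,e_d$ the linear eigenfunctions. Equation 7 then gives

$$J^{\mathcal E}_{\mathrm{SUMCOR}}\le\frac12\sum_i\operatorname{tr}\mathbf G_i=J_{\mathrm{aff}}.$$

The encoders $\tilde{\mathbf s}_i$ attain this value. Every maximizer therefore has equality in every view, so $\tilde{\mathbf h}_i=\mathbf O_i\tilde{\mathbf s}_i$ for a square matrix $\mathbf O_i$. Whitening makes $\mathbf O_i$ orthogonal. Finally, $\mathbf z_i=\operatorname{Cov}(\mathbf z_i)^{1/2}\mathbf O_i\mathbf W_i\mathbf s_i+\mathbb E\mathbf z_i$ is an invertible affine function of $\mathbf s_i$. □

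¹ Let $f\in L^2$ be orthogonal to all polynomials. Expanding the exponential gives $\mathbb E[f\exp(\sqrt{-1}\,\mathbf a^\top\tilde{\mathbf s}_i)]=0$ for every $\mathbf a$, because the partial sums are dominated by the integrable function $|f|\exp|\mathbf a^\top\tilde{\mathbf s}_i|$. Uniqueness of the Fourier transform gives $f=0$.

## B RANK-CONSTRAINED SUMCOR: PROOF FROM SINGLE EDGES

*Proof of Theorem 4.2.*

**Step 1: The bound on one edge.** Fix an edge, and put $r:=r_{ij}$ and $\mathcal L_{i|j}:=\{\mathbf a^\top\tilde{\mathbf s}_i:\mathbf a\in\operatorname{col}(\mathbf R_{ij})\}$. Under either objective, the edge's score is $\|\mathbb E[\mathbf f_i\mathbf f_j^\top]\|_*$ for centered, whitened $r$-vectors $\mathbf f_i,\mathbf f_j$ that are linear functions of $\tilde{\mathbf h}_i,\tilde{\mathbf h}_j$. These are the leading canonical variates for Top-$r$ SUMCOR and the whitened blocks for masked SUMCOR.

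Apply Step 2 of Appendix A to the single summand $\mathsf K_{ij}$. On centered functions, this operator has eigenvalues $t_{ij,1},\dots,t_{ij,r}$ on $\mathcal L_{i|j}$ and zero on the remaining linear directions. Its other eigenvalues are at most $t_{ij,1}^2$. Assumption 2 allows us to use Equation 10 with $d=r$ and $b=t_{ij,1}^2$. Together with Equation 6, it bounds the score by $\sum_kt_{ij,k}$. Equality requires $\operatorname{span}\mathbf f_i=\mathcal L_{i|j}$ and $\operatorname{span}\mathbf f_j=\mathcal L_{j|i}$.

**Step 2: Attainment and coverage.** We use the linear encoder $\mathbf q_i:=\mathbf B_i^\top\mathbf W_i\tilde{\mathbf s}_i$ introduced by Anonymous (2027). Since $\mathbf B_j^\top\mathbf W_j$ is invertible, $\operatorname{col}(\mathbf R_{ij})$ is spanned by the columns of $\mathbf W_i\mathbf B_i$ that correspond to $\mathcal V_i\cap\mathcal V_j$. The corresponding coordinates of $\mathbf q_i$ therefore form a basis of $\mathcal L_{i|j}$.

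Choose these coordinates as masks. After whitening, the blocks are orthogonal images of $\mathbf U^\top\tilde{\mathbf s}_i$ and $\mathbf V^\top\tilde{\mathbf s}_j$, so the edge scores $\operatorname{tr}\mathbf T=\sum_kt_{ij,k}$. The Top-$r$ score is the same, because the whitened $\mathbf q_i$ is an orthogonal image of $\tilde{\mathbf s}_i$.

Both maxima thus equal $J_{\mathrm{aff}}$, and a maximizer has equality on every edge. Its span in view $i$ contains every $\mathcal L_{i|j}$ and hence, by Assumption 3, all $m_i$ coordinates of $\mathbf q_i$. This span has dimension $m_i$, so it is the space of linear functions. Whitening gives Equation 3. □

## C FINITE-OVERCOMPLETE SUMCOR: PROOF AT A LOWER THRESHOLD

*Proof of Theorem 4.3.*

**Step 1: The operators $\mathsf K_i$ and $\Gamma_i$ agree.** For a matrix $\mathbf M$ of operator norm at most one, write $(\Phi_{\mathbf M}f)(\mathbf w):=\mathbb Ef(\mathbf M\mathbf w+\mathbf n)$ with $\mathbf n\sim\mathcal N(\mathbf 0,\mathbf I-\mathbf M\mathbf M^\top)$. Adding the noise covariances shows that $\Phi_{\mathbf M}\Phi_{\mathbf M'}=\Phi_{\mathbf M'\mathbf M}$. On centered functions, Gaussian regression gives $\mathcal T_{ij}=\Phi_{\mathbf R_{ij}^\top}$ and $\mathcal T_{ij}^*=\mathcal T_{ji}=\Phi_{\mathbf R_{ij}}$, while Equation 8 says that $\mathsf K_{ij}=\Phi_{\mathbf S_{ij}}$. Hence

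$$\mathcal T_{ij}\mathcal T_{ij}^*=\Phi_{\mathbf S_{ij}^2}=\mathsf K_{ij}^2.$$

Since $\mathsf K_{ij}$ is positive semidefinite, it is the square root of $\mathcal T_{ij}\mathcal T_{ij}^*$. Thus $\Gamma_i=\mathsf K_i$ on centered functions.

**Step 2: The cutoff spaces are the only maximizers.** By Equation 9, an eigenfunction of degree $n\ge2$ has eigenvalue at most $\sum_{j\in\mathcal N_i}t_{ij,1}^n$, which tends to zero. Each degree contributes finitely many basis functions. So $D_i(\gamma)$ is finite, and the eigenvalues below $\gamma$ are bounded by some $b_i<\gamma$.

Equations 7 and 10, with $d=D_i(\gamma)$ and $b=b_i$, bound SUMCOR by the right side of Equation 4. Equality requires $\operatorname{span}\tilde{\mathbf h}_i=\operatorname{ran}\mathsf Q_i^\gamma$ for every $i$. Orthonormal bases of these ranges score the left side of Equation 4, so they attain the bound by Assumption 5. Every maximizer therefore spans these ranges.

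Because $\gamma<\alpha_i$, the range of $\mathsf Q_i^\gamma$ contains all linear functions. Each coordinate of $\mathbf W_i\mathbf s_i$ is thus a linear combination of the coordinates of $\tilde{\mathbf h}_i$, which gives $\mathbf L_i$. □
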